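# A Note on the Existence of Smoothing Paths for $P_0$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigmoid-smoothed linear complementarity problem is solvable for every smoothing parameter under a condition of Chen and Mangasarian, and also under a different condition of Yoshise and Kato. Both conditions imply that the matrix is a $P_0$-matrix and that a feasible-interior point exists. We study the set of parameters for which a solution exists under these two assumptions alone. For the path of centers in $n\ge2$ variables, the largest possible number of components of this set is exactly $2^{n-2}$. For the sigmoid path it lies between $\frac12 5^{\lfloor n/2\rfloor-1}$ and $2^{O(n^2)}$. With real data, the two sets can be any two finite unions of open intervals of positive numbers. Deciding whether an exact solution exists for every parameter is strongly coNP-hard, even if the complementarity problem has a unique solution and its matrix lies within any fixed positive distance of $\mathrm{diag}(1,\ldots,1,0)$.

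**Keywords.** Linear complementarity problems, noninterior continuation methods, path of centers, $P_0$-matrices, NP-hardness.

## 1 Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem asks for a solution of

$$(x,y)\ge0,\quad x_iy_i=0\ (i=1,\ldots,n),\quad y=Mx+q. \tag{1}$$

Chen and Mangasarian [3] smoothed this problem by means of the integral of the sigmoid function. For a parameter $\alpha>0$, their system is equivalent to

$$e^{-\alpha x_i}+e^{-\alpha y_i}=1\ (i=1,\ldots,n),\quad y=Mx+q. \tag{2}$$

Interior-point methods use instead the path of centers, which we parametrize as

$$(x,y)>0,\quad x_iy_i=\alpha^{-2}\ (i=1,\ldots,n),\quad y=Mx+q. \tag{3}$$

Let $\mathcal A_{\rm sig}$ and $\mathcal A_{\rm cen}$ be the sets of $\alpha>0$ for which (2) and (3), respectively, have a solution. We call them the *admissible sets*.

Two sufficient conditions for $\mathcal A_{\rm sig}=(0,\infty)$ concern us here. The first is from [3], and the second is from Yoshise and Kato [17, Theorem 2.4].

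**Condition 1.1.** **(i)** *$M$ is a $P_0$-matrix: none of its principal minors is negative.*

**(ii)** *$M$ is an $R_0$-matrix: for $q=0$, the only solution of (1) is zero.*

**Condition 1.2.** **(i)** *Some pair $(x,y)>0$ satisfies $y=Mx+q$ (a feasible-interior point).*

**(ii)** *$M$ is positive semidefinite.*

Yoshise and Kato distinguished these conditions by an example with $M=\mathrm{diag}(1,0)$, and pointed out that each implies the following one.

**Condition 1.3.** *$M$ is a $P_0$-matrix and a feasible-interior point exists.*

This common part does not make every parameter admissible. For instance, $y_1=1$, $y_2=1-x_1$ gives $\mathcal A_{\rm cen}=(1,\infty)$. The existing theory for $P_0$ problems accordingly adds a boundedness assumption [11], obtains a final portion of the path when the solution set is nonempty and bounded [8], or modifies the path [5, 18]. One might still hope that the admissible set is an interval, that existence of one path implies existence of the other, or that some efficiently checkable criterion completes Conditions 1.1 and 1.2.

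We show that all three hopes fail, the last unless P = NP. They fail even in the following class, which is modeled on the example of [17]. Throughout, $\|\cdot\|$ is the sum of the absolute values of the entries of a matrix, and $0<\epsilon\le1/4$ is fixed.

**Condition 1.4.** **(i)** *For a symmetric matrix $A$ of order $n-1$ and a vector $c$,*

$$M=\begin{pmatrix}A&0\\ c^T&0\end{pmatrix},\qquad \|M-\mathrm{diag}(1,\ldots,1,0)\|\le\epsilon .$$

**(ii)** *A feasible-interior point exists.*

Here $A$ is positive definite, so Condition 1.3 holds. Raising the last diagonal entry from $0$ to $\epsilon^2$ makes $M$ positive definite, and then both Conditions 1.1 and 1.2 hold.

We know of no earlier determination of the number of components of the admissible set, or of the complexity of recognizing it. The oscillating central paths in [1, 7] exist for all parameters. The $P_0$ linear complementarity problem is NP-complete [11], but this does not explain our hardness result, because under Condition 1.4 the problem (1) reduces to a positive definite one and is solvable in polynomial time.

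In Section 2 we prove that the largest number of components of $\mathcal A_{\rm cen}$ under Condition 1.3 is exactly $2^{n-2}$ for $n\geq 2$. Section 3 shows that $\mathcal A_{\rm sig}$ can have exponentially more components, and determines all possible pairs $(\mathcal A_{\rm sig},\mathcal A_{\rm cen})$ for real data. Section 4 contains the hardness results.

## 2 The number of pieces of the path

We treat (2) and (3) together, within the class of smoothing functions of [4]. A *kernel* is an even $C^3$ function $a:\mathbb R\to\mathbb R$ such that $a''>0$ everywhere and $a(z)-|z|\to0$ as $|z|\to\infty$. Its derivative increases from $-1$ to $1$. Let $\mathcal A_a$ be the set of $\alpha>0$ for which

$$\alpha(x_i+y_i)=a(\alpha(x_i-y_i))\ (i=1,\ldots,n),\quad y=Mx+q \tag{4}$$

has a solution. The systems (2) and (3) correspond to

$$a_{\rm sig}(z)=2\log(e^{z/2}+e^{-z/2}),\qquad a_{\rm cen}(z)=\sqrt{z^2+4}.$$

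The function $P(z)=(a(z)+z)/2$ maps $\mathbb R$ onto $(0,\infty)$ with positive derivative. The $i$th equation of (4) says that $(\alpha x_i,\alpha y_i)=(P(z),P(-z))$ for some $z$. Equivalently,

$$y_i>0,\qquad \alpha x_i=g(\alpha y_i), \tag{5}$$

where $g(v)=P(-P^{-1}(v))$ is a bijection of $(0,\infty)$ with $g'<0$. We write $\mathbf 1$ for the vector of ones, and begin with some standard facts.

**Lemma 2.1.** *Let $M$ be a $P_0$-matrix. Then $\mathcal A_a$ is open, and the solution $x(\alpha)$ of (4) is unique and continuously differentiable on $\mathcal A_a$. If $\bar\alpha\in(0,\infty)$ is an endpoint of a component of $\mathcal A_a$, then $\mathbf 1^Tx(\alpha)\to\infty$ as $\alpha\to\bar\alpha$ within that component.*

*Proof:* For a positive diagonal matrix $D$, expansion in principal minors gives $\det(I+DM)\ge1$. By (5) and the mean value theorem, the difference of two solutions lies in the null space of such a matrix, and hence is zero. The Jacobian of $x_i-g(\alpha(Mx+q)_i)/\alpha$ with respect to $x$ has the same form, so the implicit function theorem gives openness and differentiability.

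If the last assertion failed, the positive vectors $x(\alpha)$ would have a finite accumulation point as $\alpha\to\bar\alpha$. It would solve (4) at $\bar\alpha$. But an endpoint of a component of an open set does not belong to that set. ∎

For the upper bounds we count intersections of the path with a hypersurface, as was done for linear programming in [6]. A solution of a square system is *nondegenerate* if the Jacobian there is nonsingular. We use two classical results.

- **Bézout's theorem.** A square polynomial system has at most as many nondegenerate solutions as the product of its degrees.
- **Khovanskii's theorem** ([10]; see also [12, Section 1.2]). A system of $k$ equations in $k$ unknowns, each a linear combination of the same $m$ monomials with real exponents, has at most $2^{m(m-1)/2}(k+1)^m$ nondegenerate positive solutions.

**Theorem 2.2.** *Let $M$ be a $P_0$-matrix of order $n\ge2$. Then $\mathcal A_{\rm cen}$ has at most $2^{n-2}$ components, and $\mathcal A_{\rm sig}$ has at most $2^{(n+1)(2n+1)}(n+2)^{2n+2}$ components.*

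*Proof:* Take $N$ distinct components of $\mathcal A_{\rm cen}$ and put $h(\alpha)=\mathbf 1^Tx(\alpha)$. The function $h$ tends to infinity at each finite endpoint. For positive endpoints this is Lemma 2.1, and for the endpoint $0$ it follows from $x_i(Mx+q)_i=\alpha^{-2}$. At most one component is unbounded. Hence $h(\alpha)=R$ has at least $2N-1$ solutions for all large $R$. By Sard's theorem we may take $R$ to be a regular value of $h$.

With $\mu=\alpha^{-2}$, these points solve

$$x_i(Mx+q)_i=\mu\ (i=1,\ldots,n),\qquad \mathbf 1^Tx=R.$$

They are nondegenerate. Indeed, the $x$-Jacobian of the first $n$ equations is the nonsingular matrix $\mathrm{diag}(y)+\mathrm{diag}(x)M$. The null space of those $n$ rows is therefore the tangent line of the path, and the last row does not vanish on it because $R$ is regular.

Eliminating $\mu$ by the first equation leaves $n-1$ equations of degree at most two and one linear equation. Thus $2N-1\le2^{n-1}$. Since $N$ and $2^{n-2}$ are integers, $N\le2^{n-2}$.

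For the second bound we may assume $\mathcal A_{\rm sig}\ne(0,\infty)$. Every component then has an endpoint in $(0,\infty)$. Given $N$ components, a large regular value $R$ of $\alpha\mathbf 1^Tx(\alpha)$ is attained on each of them. In the coordinates $u_i=e^{-\alpha x_i}$, $t=e^{-\alpha}$, we obtain $N$ positive solutions of

$$u_i+t^{q_i}\prod_j u_j^{M_{ij}}=1\ (i=1,\ldots,n),\qquad u_1\cdots u_n=e^{-R}.$$

They are nondegenerate by the same argument as before. There are $n+1$ unknowns and at most $2n+2$ monomials, so Khovanskii's theorem applies. ∎

The next theorem shows that the first bound is attained in every dimension.

**Theorem 2.3.** *For every kernel $a$ and every $n\ge2$, there is a problem with integer data which satisfies Condition 1.3, has the unique solution $(x,y)=(0,\mathbf 1)$, and for which $\mathcal A_a$ has at least $2^{n-2}$ components.*

*Proof:* With positive integers $K_k$ to be chosen, consider

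$$y_1=1,\qquad y_k=1-K_kx_1+\sum_{j=2}^{k-1}x_j\quad(k=2,\ldots,n).$$

The matrix is strictly lower triangular, and hence a $P_0$-matrix. Every small $x>0$ gives a feasible-interior point. In (1) we find successively that $y_k=1$ and $x_k=0$.

Let $\mathcal A^k$ be the admissible set of the first $k$ equations. By (5), $x_1=g(\alpha)/\alpha$ decreases from $\infty$ to $0$, and

$$\mathcal A^k=\{\alpha\in\mathcal A^{k-1}:y_k(\alpha)>0\}.$$

By induction, $\mathcal A^k$ contains all large $\alpha$, with $y_k\to1$ and $x_k\to0$ as $\alpha\to\infty$. Take $K_2=1$. Then $\mathcal A^2=(\alpha_2,\infty)$ for some $\alpha_2>0$, and $0<x_1<1$ on this set.

Let $k\ge3$, and suppose that $\mathcal A^{k-1}$ has at least $2^{k-3}$ components. Mark a point in each of $2^{k-3}$ components, and choose $K_k$ so large that $y_k<0$ at all marked points. At each finite endpoint of these components, $y_k\to+\infty$, by Lemma 2.1 and the boundedness of $x_1$. At an infinite endpoint, $y_k\to1$. So each of them contains a component of $\mathcal A^k$ on either side of its marked point. ∎

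## 3 A comparison of the two paths

Our remaining examples are built from *networks*. A network with $N$ *units* consists of a strictly lower triangular $N\times N$ matrix $C$ and a vector $b$. For a kernel $a$ it defines functions $z_j(\alpha)$ by

$$z_j=\alpha b_j+\sum_{i<j}C_{ji}\,a(z_i)\qquad(j=1,\ldots,N). \tag{6}$$

A *signal* is a linear combination of $\alpha$ and the terms $a(z_i)$ built so far. Any signal can be made a new unit. We always take $z_1=0$, so that $a(z_1)$ is a positive constant signal.

First we show that the bound $2^{n-2}$ is not shared by the sigmoid path. The reason is the phenomenon, discovered by Haas [9], that two trinomials can have five positive common zeros (see also [12]). We derive directly the form of it that we need.

**Theorem 3.1.** *For every $n\ge4$ there is a problem with real data satisfying Condition 1.3 for which $\mathcal A_{\rm sig}$ has at least $(5^{\lfloor n/2\rfloor-1}+1)/2$ components.*

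For $n=10$ this gives $313$ components, whereas $\mathcal A_{\rm cen}$ has at most $256$.

*Proof:* Let $a=a_{\rm sig}$. We claim that $1,z,a,a',za',aa'$ are linearly independent. A linear relation splits into its even and odd parts,

$$\lambda_1+\lambda_2a+\lambda_3za'=0,\qquad \lambda_4z+\lambda_5a'+\lambda_6aa'=0.$$

As $z\to\infty$, we have $a=z+O(e^{-z})$ and $a'=1+O(e^{-z})$, while both $za'$ and $aa'$ equal $z-2ze^{-z}+O(e^{-z})$. The coefficients of $ze^{-z}$ give $\lambda_3=\lambda_6=0$. The other coefficients vanish because $a$ is not constant and $a'$ is not linear.

Hence these six functions interpolate arbitrary values at some points $t_0<\cdots<t_5$. Choose $\ell_1,\ell_2\in\mathrm{span}\{1,z,a\}$ with $(\ell_1a'-\ell_2)(t_i)=(-1)^i$, and let $R=\max_i|t_i|$. For a small $\theta>0$, and then a large $\lambda$, the function

$$h(z)=\lambda\,[\,a(z+\theta\ell_1(z))-a(z)-\theta\ell_2(z)\,]$$

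satisfies $(-1)^ih(t_i)>R$.

Whenever a continuous function $s$ passes from one side of $[-R,R]$ to the other, it visits $t_0,\ldots,t_5$ in increasing or decreasing order. Then $h(s)$ makes at least five such passages. So the $k$th iterate $h^{\circ k}$ takes alternating signs at $5^k+1$ points of $[t_0,t_5]$.

Put $k=\lfloor n/2\rfloor-1$. If $s$ is a signal, two further units make $h(s)$ a signal. Adding an unused unit when $n$ is odd, we obtain a network with $n-1$ units and a signal

$$h^{\circ k}(\alpha-R-1)=\beta\alpha+\sum_i c_i\,a(z_i).$$

Define a problem in the variables $x=(x',x_n)$, $y=(y',y_n)$ by

$$x'-y'=C(x'+y')+b,\qquad y_n=\beta+c^T(x'+y').$$

Since $y'=(I+C)^{-1}((I-C)x'-b)$, its matrix is lower triangular with diagonal $(1,\ldots,1,0)$.

The first $n-1$ equations of (4) have the solution $\alpha x_j=P(z_j)$, $\alpha y_j=P(-z_j)$, which is unique by Lemma 2.1. Therefore $\alpha y_n=h^{\circ k}(\alpha-R-1)$. By (5), $\alpha$ is admissible exactly when this number is positive, which gives at least $(5^k+1)/2$ components. Any solution of (4) is a feasible-interior point. ∎

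To obtain Condition 1.4 we must represent a network by a symmetric matrix. We use two copies of each unit, arranged so that their effects on earlier units cancel.

**Lemma 3.2.** *Let a network satisfy $\|C\|\le\epsilon/24$. For $n=2N+1$ and $x=(x^+,x^-,x_n)$, put $v=x^+-x^-$ and $w=C(x^++x^-)+b$, and define*

$$y^\pm=x^\pm\mp w+C^T(w-v),\qquad y_n=\frac{\epsilon}{4}\,v_N. \tag{7}$$

**(i)** *This problem satisfies Condition 1.4.*

**(ii)** *For every kernel $a$, we have $\mathcal A_a=\{\alpha>0:z_N(\alpha)>0\}$.*

**(iii)** *Let $z^*$ be given by (6) with $\alpha=1$ and with $|\cdot|$ in place of $a$. If $z_N^*>0$, then (1) has a unique solution.*

*Proof:* The vector $(y^+,y^-)$ is the gradient of the quadratic function

$$\tfrac12(x^+)^Tx^++\tfrac12(x^-)^Tx^--v^Tw+\tfrac12w^Tw,$$

so its matrix $A$ is symmetric. Each of the four blocks of $A-I$ has the form $\pm C\pm C^T+C^TC$. Hence $\|A-I\|\le12\|C\|\le\epsilon/2$, and the last row contributes another $\epsilon/2$.

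Let $\bar x$ have $N$th entry $2$ and all other entries $1$. The first $2N$ entries of $M\bar x$ are at least $1-\epsilon$, and the last is $\epsilon/4$. A large multiple of $\bar x$ therefore gives a feasible-interior point. This proves (i).

Set $\alpha x_j^\pm=P(\pm z_j)$. Then $\alpha v=z$, and $\alpha w=z$ by (6). So (7) gives $y^\pm=x^\mp$, and the first $2N$ equations of (4) hold. By Lemma 2.1 they have no other solution. Since $y_n=\epsilon z_N/(4\alpha)$, assertion (ii) follows from (5).

The same computation shows that $x_j^\pm=\max\{\pm z_j^*,0\}$ satisfies the first $2N$ conditions of (1). It is the only such vector because $A$ is positive definite. If $z_N^*>0$, then $y_n>0$, and the last condition holds exactly for $x_n=0$. ∎

Next we need a product of signals with small coefficients. Given $\delta>0$ and signals $s,t$, add the two units $\delta(s+t)$ and $\delta(s-t)$, and define the signal

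$$s*t=a(\delta s+\delta t)-a(\delta s-\delta t).$$

Multiplication by such differences is a familiar device for neural networks (see [13]).

**Lemma 3.3.** *We have $|s*t|\le2\delta\min\{|s|,|t|\}$, and*

$$s*t=2\delta^2a''(\xi)\,st\quad\text{for some }\xi\text{ with }|\xi|\le\delta(|s|+|t|). \tag{8}$$

*In particular, $s*t$ has exactly the sign of $st$, and vanishes when $st$ does.*

*Proof:* Since $a$ is even, $s*t=t*s$, and

$$s*t=\frac12\int_{-\delta s}^{\delta s}\int_{-\delta t}^{\delta t}a''(u+v)\,dv\,du.$$

The inequality follows from $|a'|<1$, and (8) from the mean value theorem. ∎

By Theorem 2.2, both admissible sets of a $P_0$ problem are finite unions of open intervals. There is no other restriction on the pair.

**Theorem 3.4.** *Let $U_{\rm sig},U_{\rm cen}\subseteq(0,\infty)$ be finite, possibly empty, unions of open intervals. There is a problem with real data satisfying Condition 1.4 such that $\mathcal A_{\rm sig}=U_{\rm sig}$ and $\mathcal A_{\rm cen}=U_{\rm cen}$.*

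*Proof:* Associate $(\alpha-l)(\alpha-r)$ with each bounded component $(l,r)$ of $U_{\rm sig}$, and $l-\alpha$ with an unbounded component $(l,\infty)$. The product of $-1$ and all these polynomials is positive exactly on $U_{\rm sig}$.

In this product, replace each constant $\lambda$ by the signal $\lambda a(z_1)/a_{\rm sig}(0)$, and each multiplication by $*$. By Lemma 3.3, the resulting signal $F_{\rm sig}$ is positive exactly on $U_{\rm sig}$ when $a=a_{\rm sig}$. Construct $F_{\rm cen}$ in the same way.

We now make the network distinguish the two kernels. Add a unit $\zeta=\delta a(z_1)$, and put

$$\rho_a=\frac{a(\delta a(0))}{a(0)}=1+\frac12a(0)a''(0)\delta^2+o(\delta^2).$$

The number $a(0)a''(0)$ equals $\log2$ for $a_{\rm sig}$ and $1$ for $a_{\rm cen}$. Thus $1<\rho_{\rm sig}<\rho_{\rm cen}<2$ for small $\delta$. Each of the signals

$$d_{\rm sig}=\rho_{\rm cen}\,a(z_1)-a(\zeta),\qquad d_{\rm cen}=a(\zeta)-\rho_{\rm sig}\,a(z_1)$$

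is positive for the kernel in its subscript and zero for the other kernel. Take as the last unit

$$z_N=\delta\,(d_{\rm sig}*F_{\rm sig}+d_{\rm cen}*F_{\rm cen}).$$

For each kernel, $z_N$ is positive exactly on the prescribed set. The number of units does not depend on $\delta$, and all entries of $C$ are $O(\delta)$. So Lemma 3.2 applies when $\delta$ is small. ∎

In particular, either path can exist for every $\alpha$ while the other exists for none.

## 4 Hardness results

In this section the kernel $a$ is fixed and $\epsilon$ is rational. A *straight-line program* of length $m\ge1$ is a sequence of polynomials $f_{-1}=1$, $f_0=\tau$, $f_1,\ldots,f_m$, in which each $f_j$ with $j\ge1$ is the sum, difference or product of two earlier members. It computes $f=f_m$.

We first simulate such a program by a network. The errors are controlled by making the signals doubly exponentially small, an idea also used in [14].

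**Lemma 4.1.** *From a straight-line program of length $m$ one can construct, in polynomial time, a network with $O(m)$ units and $\|C\|\le\epsilon/24$, whose entries are rationals with numerators and denominators bounded by a polynomial in $m$. For some increasing homeomorphism $\tau:(0,\infty)\to(0,1)$, it has the following properties.*

**(i)** *If $f(\tau(\alpha))\ge1$, then $z_N(\alpha)>0$.*

**(ii)** *If $f(\tau(\alpha))\le-1$ and $\tau(\alpha)\le1/2$, then $z_N(\alpha)<0$.*

**(iii)** *$z_N^*>0$, in the notation of Lemma 3.2.*

*Proof:* Choose an integer $K\ge2$, depending only on $a$, such that $1/K\le a(0)\le K$, $a'(K-1)>1/2$, and

$$\frac1K\le a''(\xi)\le K,\qquad \left|\frac{a''(\xi)}{a''(\xi')}-1\right|\le K|\xi-\xi'|\qquad(\xi,\xi'\in[-1,1]).$$

Let $0<\delta\le1/(2K^3)$. In particular, $\delta\le1/16$. By (8),

$$\delta^3st\le s*t\le\delta K^{-2}st\qquad(0\le s,t\le K). \tag{9}$$

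Write $\sigma^i$ for the $i$th iterate of $s\mapsto s*s$. For $0\le s\le K$ and $i\ge1$, induction using (9) gives

$$\sigma^i(s)\le\delta^{2^{i-1}},\qquad \delta^3\sigma^i(s)\ge(\delta^3s)^{2^i}. \tag{10}$$

Put $k=2m+1$ and $d=\sigma^k(a(z_1))$. This signal is constant. Since $a(0)\ge\delta$, it satisfies

$$d\le2^{-2^{2m+2}},\qquad \delta^3d\ge\delta^{2^{k+2}}. \tag{11}$$

*The simulation.* We represent $f_j$ by a ratio $\hat f_j=s_j/r_j$ of signals. Start with

$$(s_{-1},r_{-1})=(d,d),\qquad (s_0,r_0)=(\alpha*d,\ 2\delta d),$$

and define $\tau(\alpha)=s_0/r_0$. This is the mean of $a'$ over $[\delta\alpha-\delta d,\delta\alpha+\delta d]$, so it increases continuously and strictly from $0$ to $1$.

If $f_j$ is formed from $f_i$ and $f_l$, put $r_j=r_i*r_l$ and

$$s_j=\begin{cases}s_i*s_l&\text{if }f_j=f_if_l,\\ s_i*r_l\pm r_i*s_l&\text{if }f_j=f_i\pm f_l.\end{cases}$$

By Lemma 3.3, $|s_j|\le d$ and $0<r_j\le d$ for all $j$ and all $\alpha$. The points $\xi$ in (8) for the products with $j\geq1$ therefore satisfy $|\xi|\le2\delta d$. It follows that

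$$\hat f_j=\hat f_i\hat f_l(1+\theta)\quad\text{or}\quad \hat f_j=\hat f_i(1+\theta)\pm\hat f_l(1+\theta'),$$

respectively, with $|\theta|,|\theta'|\le4K\delta d\le d$.

*The error.* On $[0,1]$, all $|f_j|$ are bounded by $H=2^{2^m}$. Let $E_j=\max_{i\le j}|\hat f_i-f_i(\tau(\alpha))|$, so that $E_0=0$. As long as $E_{j-1}\le1$, we have

$$E_j\le3HE_{j-1}+4H^2d.$$

Using $3H\le H^2$, $m+1\le2^m$ and (11), we obtain by induction

$$E_j\le2Hd\,((3H)^j-1)\le(3H)^{m+1}d\le2^{2^{2m+1}}d\le\tfrac12. \tag{12}$$

We also need a lower bound on $r_m$. By (11), both $\delta^3r_{-1}$ and $\delta^3r_0$ are at least $\delta^{2^{k+3}}$. By (9), $\delta^3r_j\ge(\delta^3r_i)(\delta^3r_l)$. Hence $r_m\ge\delta^{2^{k+m+3}}$.

*The last unit.* Define

$$\eta=\sigma^{k+m+5}(\delta\alpha),\qquad z_N=\delta(s_m+\eta).$$

By Lemma 3.3, $\eta>0$ for every $\alpha>0$. If $f(\tau(\alpha))\ge1$, then $s_m\ge r_m/2$ by (12). This proves (i).

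If $\tau(\alpha)\le1/2$, then $a'(\delta\alpha-\delta d)\le1/2<a'(K-1)$, so $\delta\alpha\le K$. By (10),

$$\eta\le\delta^{2^{k+m+4}}\le r_m^2\le r_m/4.$$

If also $f(\tau(\alpha))\le-1$, then $s_m\le-r_m/2$ by (12). This proves (ii).

When $a$ is replaced by $|\cdot|$ and $\alpha=1$, the signal $d$ and all $s_j,r_j$ vanish, whereas $\eta=\delta(2\delta)^{k+m+5}>0$. This proves (iii).

*The size.* The number $N$ of units is $O(m)$ and does not depend on $\delta$. The absolute values in each row of $C$ sum to at most $8\delta$. Take

$$1/\delta=\lceil\max\{2K^3,\,192N/\epsilon\}\rceil.$$

Then $\|C\|\le\epsilon/24$, and the entries of $C$ and $b$ are integer multiples of $\delta^2$ of absolute value at most one. ∎

Encoding satisfiability in a univariate polynomial goes back to Plaisted [16], and Chebyshev polynomials were used for this purpose by Perrucci and Sabia [15] (see also [2]). The polynomials in [15] are nonnegative and have double roots. Our simulation is inexact, so we need sign changes with a margin instead.

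**Lemma 4.2.** *From a 3-CNF formula with $S$ satisfying assignments one can construct, in polynomial time, a straight-line program for a polynomial $f$ with the following properties.*

**(i)** *If $S=0$, then $f\ge1$ on $[0,1]$.*

**(ii)** *If $S\ge1$, there are points $0<\tau_0<\tau_1<\cdots<\tau_{2S}=1/2$ such that $f(\tau_i)\ge1$ for even $i$ and $f(\tau_i)\le-1$ for odd $i$.*

*Proof:* Let the variables be $X_1,\ldots,X_l$. Add two variables $X_0,X_{l+1}$ and the two clauses $\neg X_0$ and $X_{l+1}$. This does not change $S$. Repeat literals so that every clause has exactly three, and let $h$ be the total number of clauses.

Let $T$ be the odd integer polynomial with $T(2\cos\theta)=2\cos9\theta$. Put $w_0=4\tau-2$ and $w_{j+1}=T(w_j)$. For $\tau\in[0,1]$, all $w_j$ lie in $[-2,2]$. Associate the factor $2-w_j$ with the literal $X_j$, and $2+w_j$ with $\neg X_j$. Each factor lies in $[0,4]$. Let $Q_i$ be the product of the three factors of the $i$th clause, and define

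$$f=\sum_{i=1}^hQ_i^{\,h}-5^h.$$

This polynomial has a program of length $O(l+h^2)$.

If all three factors of some clause are at least $2$, then $f\ge8^h-5^h\ge1$. This happens whenever $w_{l+1}\le0$. If $S=0$, it happens for every $\tau$: declare $X_j$ true exactly when $w_j>0$, and take a violated clause. This proves (i).

The polynomial $T$ maps each of the intervals $J=(2\cos(\pi/9),2)$ and $-J$ onto $(-2,2)$. Given a satisfying assignment, choose $w_{l+1},w_l,\ldots,w_0$ in this order so that $w_{j+1}=T(w_j)$, with $w_j\in J$ for true $X_j$ and $w_j\in-J$ for false $X_j$. Since $X_0$ is false, this gives a point $\tau\in(0,1/2)$.

At this point, each true literal has a factor smaller than $2-2\cos(\pi/9)<1/8$. So every $Q_i<2$, and $f\le h2^h-5^h\le-1$. Different assignments give different points.

Between two such points, some $w_j$ changes sign and hence vanishes. There $w_{l+1}=0$, because $T(0)=0$, and so $f\ge1$. Finally, $w_{l+1}=0$ at $\tau=1/2$, and $w_{l+1}<0$ near $\tau=0$ because $T(-2)=-2$. This proves (ii). ∎

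We can now prove the main result of this section.

**Theorem 4.3.** *Fix a kernel $a$ and a rational $\epsilon\in(0,1/4]$. From a 3-CNF formula with $S$ satisfying assignments one can construct, in polynomial time, a problem such that:*

**(i)** *Condition 1.4 holds, (1) has a unique solution, and the data are rationals with numerators and denominators bounded by a polynomial in $n$;*

**(ii)** *$\mathcal A_a=(0,\infty)$ if $S=0$, and $\mathcal A_a$ has at least $S+1$ components otherwise.*

*Consequently, for problems satisfying Condition 1.4 and having a unique solution, it is strongly coNP-hard to decide whether $\mathcal A_a=(0,\infty)$, and also whether $\mathcal A_a$ is connected. For problems satisfying Condition 1.4, with no assumption on the solutions of (1), it is strongly NP-hard to decide whether $\mathcal A_a$ is nonempty.*

*Proof:* Apply Lemmas 4.2, 4.1 and 3.2 in this order. Assertion (i) follows from Lemma 3.2 and Lemma 4.1(iii). As for the size of the data, all coefficients in (7) other than $\pm\epsilon/4$ are integer multiples of $\delta^4$ of bounded absolute value.

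If $S=0$, then $z_N(\alpha)>0$ for every $\alpha$. Otherwise $z_N$ is alternately positive and negative at the $2S+1$ parameters that correspond to $\tau_0,\ldots,\tau_{2S}$. Assertion (ii) follows from Lemma 3.2(ii).

For the last statement, negate the last unit before applying Lemma 3.2. The admissible set is then nonempty exactly when $S\ge1$. ∎

The construction depends on the kernel only through $K$, so the same problem serves for both (2) and (3). Applied to $l$ variables and no clauses, it gives $n=O(l)$ and more than $2^l$ components. Exponentially many components thus occur under Condition 1.4 with data of polynomial magnitude.

There is also a consequence for problems which satisfy both Conditions 1.1 and 1.2.

**Corollary 4.4.** *Fix a kernel $a$ and a rational $\epsilon\in(0,1/4]$. Given rational data with $M$ symmetric and $\|M-I\|\le\epsilon$, and two indices $i,j$, it is strongly NP-hard to decide whether the path defined by (4) meets the hyperplane $x_i=x_j$.*

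*Proof:* Delete the last variable and equation from the problem constructed for (i) and (ii) of Theorem 4.3. By the proof of Lemma 3.2, $x_N(\alpha)-x_{2N}(\alpha)=z_N(\alpha)/\alpha$. This function is everywhere positive if $S=0$, and changes sign otherwise. ∎

These results concern exact solvability, which is what the existence theorems of [3] and [17] assert. In the examples of this section, the negative values of $y_n$ are extremely small. We therefore claim no lower bound on the running time of methods that tolerate a residual. The exact maximum number of components of $\mathcal A_{\rm sig}$, between the bounds of Theorems 3.1 and 2.2, remains open.
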